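\documentclass[preprint,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\real}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\journal{ }

\begin{document}

\begin{frontmatter}
\title{Smooth Adaptability in Blind Deconvolution via Four Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Takahashi, Tanaka, and Ikeda solve blind deconvolution with Bregman proximal algorithms for a difference of convex (DC) functions $F_1-F_2$.
Their main theorem gives an explicit $L$ for which $LH-F_1$ is convex, where $H$ is a quartic kernel.
Its proof computes a complex block Hessian and estimates it block by block.
We prove the theorem in a few lines, without a formula for any derivative of $F_1$ or $H$.
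The second directional derivative of a quartic form is a fixed combination of four of its values, so it is enough to bound values on the unit sphere.
The same lines give a constant that never exceeds the original one and is within a factor of two of the best possible.
\end{abstract}
\begin{keyword}
Blind deconvolution \sep DC optimization \sep $L$-smooth adaptable property \sep quartic forms
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}
Suppose that we observe
\begin{align*}
    \tilde{\bm{y}} = \bm{f}*\bm{g},
\end{align*}
where neither the filter $\bm{f}\in\real^m$ nor the signal $\bm{g}\in\real^m$ is known.
Blind deconvolution asks us to separate the two factors.
In the subspace model~\cite{ahmed14}, they depend linearly on coefficient vectors $\bm{h}\in\real^{d_1}$ and $\bm{x}\in\real^{d_2}$.
After a discrete Fourier transform, the least-squares loss becomes
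\begin{align*}
    F(\bm{h},\bm{x}) = \frac{1}{2}\|\bm{Bh}\odot\overline{\bm{Ax}}-\bm{y}\|_2^2,
\end{align*}
with given $\bm{B}\in\comp^{m\times d_1}$, $\bm{A}\in\comp^{m\times d_2}$, and $\bm{y}\in\comp^m$.

The curvature of this loss is unbounded.
Bregman proximal methods handle such functions by comparing them with a kernel $H$ of matching growth~\cite{bolte18,lu18}.
Takahashi, Tanaka, and Ikeda~\cite{tti22} write $F=F_1-F_2$ as a difference of convex (DC) functions and run the Bregman proximal DC algorithms of~\cite{tft21}.
These algorithms need a number $L$ for which $LH-F_1$ is convex, and they take steps of size less than $1/L$.
The main theorem of that paper~\cite[Theorem~1]{tti22} supplies $H$ and $L$.
Like the related bounds in~\cite[Lemma~5.1]{bolte18} and~\cite[Section~2]{lu18}, it is proved by estimating the Hessian of the objective against that of the kernel.

In this paper, we replace both Hessian calculations by one identity.
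The quartic part of $LH-F_1$ varies by at most a factor of two on the unit sphere, and every positive quartic form with this property is convex.
The latter fact is not new.
It is the quartic case of a criterion of Blekherman~\cite{blekherman13}: a form of degree $2k$ is convex if its values on the unit sphere lie in $[1-\frac{1}{2k-1},1+\frac{1}{2k-1}]$.
That criterion rests on Kellogg's inequality for gradients of polynomials~\cite{kellogg28}.
We use neither result, because in degree four an elementary polarization identity gives the criterion in one line.
Our contribution is this direct argument and its application to~\cite[Theorem~1]{tti22}.

Section~\ref{sec:proof} recalls the decomposition, proves the theorem, and examines how tight the resulting constant is.
Section~\ref{sec:comparison} compares the proof with the Hessian-based arguments, and Section~\ref{sec:conclusion} concludes.

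\paragraph*{Notation}
We write $\bm{z}=(\bm{h},\bm{x})\in\real^{d}$ with $d=d_1+d_2$, and $\mathbb{S}$ for the Euclidean unit sphere of $\real^d$.
The $j$th rows of $\bm{B}$ and $\bm{A}$ are $\bm{b}_j^{\mathsf{H}}$ and $\bm{a}_j^{\mathsf{H}}$, where $\mathsf{H}$ stands for the conjugate transpose.
A bar denotes complex conjugation, and $\odot$ is the entrywise product.
For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{F}}$ are the spectral and Frobenius norms.
A form is a real homogeneous polynomial.

\section{Proposed Proof}\label{sec:proof}
\subsection{DC Decomposition}
The first DC component in~\cite{tti22} is
\begin{align*}
    F_1(\bm{h},\bm{x}) &= \frac{1}{4}\|\bm{Bh}\|_4^4+\frac{1}{4}\|\bm{Ax}\|_4^4\\
    &\quad+\frac{1}{2}\left(\|\bm{Bh}\odot\bm{Ax}\|_2^2+\|\bm{y}\odot\bm{Bh}\|_2^2+\|\bm{Ax}\|_2^2+\|\bm{y}\|_2^2\right).
\end{align*}
The second component $F_2=F_1-F$ plays no role in the theorem.
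Collecting terms of equal degree, as is also done in~\cite{tti22}, gives $F_1=\frac{1}{4}P+\frac{1}{2}Q+\frac{1}{2}\|\bm{y}\|_2^2$ with the quartic and quadratic forms
\begin{align*}
    P(\bm{z}) = \sum_{j=1}^m\left(|\bm{b}_j^{\mathsf{H}}\bm{h}|^2+|\bm{a}_j^{\mathsf{H}}\bm{x}|^2\right)^2,\qquad
    Q(\bm{z}) = \sum_{j=1}^m\left(|y_j|^2|\bm{b}_j^{\mathsf{H}}\bm{h}|^2+|\bm{a}_j^{\mathsf{H}}\bm{x}|^2\right).
\end{align*}

\subsection{The $L$-smooth Adaptable Property}
The algorithms require the following relation between $F_1$ and the kernel.
\begin{definition}[$L$-smooth adaptable ($L$-smad)~\cite{bolte18}]
Let $C\subset\real^d$ be nonempty, open, and convex, and let $L>0$.
For $\mathcal{C}^1$ functions $\Phi$ and $H$ on $C$ with $H$ convex, we say that $(\Phi,H)$ is $L$-smad on $C$ when both functions $LH\pm\Phi$ are convex on $C$.
\end{definition}

The first assertion below is~\cite[Theorem~1]{tti22}.
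The second records all that the proof uses.
\begin{theorem}\label{theo:main}
Let $H(\bm{z})=\frac{1}{4}\|\bm{z}\|_2^4+\frac{1}{2}\|\bm{z}\|_2^2$.
The function $LH-F_1$ is convex on $\real^d$ whenever
\begin{align}\label{ineq:original}
    L\geq\sum_{j=1}^m\left(3\|\bm{b}_j\|_2^4+3\|\bm{a}_j\|_2^4+\|\bm{b}_j\|_2^2\|\bm{a}_j\|_2^2+|y_j|^2\|\bm{b}_j\|_2^2+\|\bm{a}_j\|_2^2\right).
\end{align}
More generally, it is convex whenever
\begin{align}\label{ineq:sphere}
    0\leq P\leq L/2\quad\text{and}\quad Q\leq L\qquad\text{on }\mathbb{S}.
\end{align}
\end{theorem}
\begin{proof}
For $\bm{z}\in\mathbb{S}$, the Cauchy--Schwarz inequality and $\|\bm{h}\|_2^2+\|\bm{x}\|_2^2=1$ give $|\bm{b}_j^{\mathsf{H}}\bm{h}|^2+|\bm{a}_j^{\mathsf{H}}\bm{x}|^2\leq\max\{\|\bm{b}_j\|_2^2,\|\bm{a}_j\|_2^2\}$, and likewise for the terms of $Q$.
Hence
\begin{align*}
    P(\bm{z})\leq\sum_{j=1}^m\left(\|\bm{b}_j\|_2^4+\|\bm{a}_j\|_2^4\right),\qquad
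    Q(\bm{z})\leq\sum_{j=1}^m\left(|y_j|^2\|\bm{b}_j\|_2^2+\|\bm{a}_j\|_2^2\right),
\end{align*}
so~\eqref{ineq:original} implies~\eqref{ineq:sphere}.

Assume~\eqref{ineq:sphere}.
The quadratic part $\frac{1}{2}(L\|\bm{z}\|_2^2-Q(\bm{z}))$ of $LH-F_1$ is a nonnegative quadratic form, hence convex.
It remains to treat the quartic form $R(\bm{z})=L\|\bm{z}\|_2^4-P(\bm{z})$, which satisfies $\frac{L}{2}\|\bm{z}\|_2^4\leq R(\bm{z})\leq L\|\bm{z}\|_2^4$ on $\real^d$.
Let $\bm{z},\bm{w}\in\mathbb{S}$ and $c=\langle\bm{z},\bm{w}\rangle$, so that $\|\bm{z}\pm\bm{w}\|_2^2=2\pm2c$.
In the polynomial $t\mapsto R(\bm{z}+t\bm{w})$, the coefficients of $1$, $t^2$, and $t^4$ are $R(\bm{z})$, $\frac{1}{2}\langle\bm{w},\nabla^2R(\bm{z})\bm{w}\rangle$, and $R(\bm{w})$.
Adding its values at $t=\pm1$ cancels the odd powers, and therefore
\begin{align}
    \langle\bm{w},\nabla^2R(\bm{z})\bm{w}\rangle
    &=R(\bm{z}+\bm{w})+R(\bm{z}-\bm{w})-2R(\bm{z})-2R(\bm{w})\label{eq:four-values}\\
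    &\geq\frac{L}{2}\left((2+2c)^2+(2-2c)^2\right)-4L=4Lc^2\geq0.\nonumber
\end{align}
The left-hand side is homogeneous of degree two in each of $\bm{z}$ and $\bm{w}$, so it is nonnegative for all $\bm{z},\bm{w}\in\real^d$.
Thus $R$ is convex.
\end{proof}

This yields the hypothesis on $L$ in the convergence theory of~\cite{tft21}.
\begin{corollary}\label{coro:l-smad}
If $L>0$ satisfies~\eqref{ineq:original} or~\eqref{ineq:sphere}, then $(F_1,H)$ is $L$-smad on every nonempty open convex set $C\subset\real^d$.
\end{corollary}
\begin{proof}
Nonnegative quadratic forms and their squares are convex.
Hence $H$, $F_1$, and $LH+F_1$ are convex, and Theorem~\ref{theo:main} covers $LH-F_1$.
\end{proof}

\begin{remark}\label{rem:loss}
The second paragraph of the proof of Theorem~\ref{theo:main} is valid for any quartic form $P$ and quadratic form $Q$ satisfying~\eqref{ineq:sphere}.
For example, the loss itself is $F=\frac{1}{4}P_0+\frac{1}{2}Q_0+\frac{1}{2}\|\bm{y}\|_2^2$ with $P_0=2\|\bm{Bh}\odot\bm{Ax}\|_2^2$ and $Q_0=-2\re\bm{y}^{\mathsf{H}}(\bm{Bh}\odot\overline{\bm{Ax}})$.
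Since $\|\bm{h}\|_2\|\bm{x}\|_2\leq\frac{1}{2}$ on $\mathbb{S}$, these forms satisfy~\eqref{ineq:sphere}, and so $LH-F$ is convex, as soon as
\begin{align*}
    L\geq\max\Bigg\{\sum_{j=1}^m\|\bm{b}_j\|_2^2\|\bm{a}_j\|_2^2,\ \sum_{j=1}^m|y_j|\,\|\bm{b}_j\|_2\|\bm{a}_j\|_2\Bigg\}.
\end{align*}
\end{remark}

\subsection{Tightness Analysis}
Working only with function values costs at most a factor of two.
\begin{corollary}\label{coro:tight}
Let $p=\max_{\mathbb{S}}P$ and $q=\max_{\mathbb{S}}Q$, and let $L^*$ be the infimum of all $L$ for which $LH-F_1$ is convex on $\real^d$.
Then
\begin{align*}
    \max\{p,q\}\leq L^*\leq\max\{2p,q\}.
\end{align*}
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{theo:main}.
If the even function $LH-F_1$ is convex, it is minimized at the origin.
Thus $\frac{1}{4}t^4(L-P(\bm{z}))+\frac{1}{2}t^2(L-Q(\bm{z}))\geq0$ for all $\bm{z}\in\mathbb{S}$ and $t>0$.
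Letting $t\to\infty$ gives $L\geq P(\bm{z})$, and letting $t\to0$ after division by $t^2$ gives $L\geq Q(\bm{z})$.
\end{proof}

To use~\eqref{ineq:sphere}, one need not compute $p$.
As in~\cite[Proposition~2.1]{dragomir23}, we have $P\leq(\|\bm{Bh}\|_2^2+\|\bm{Ax}\|_2^2)^2$.
Together with $Q=\|\diag(\bm{y})\bm{Bh}\|_2^2+\|\bm{Ax}\|_2^2$, this shows that~\eqref{ineq:sphere} holds for
\begin{align}\label{eq:spectral}
    L=\max\left\{2\|\bm{B}\|_2^4,\ 2\|\bm{A}\|_2^4,\ \|\diag(\bm{y})\bm{B}\|_2^2,\ \|\bm{A}\|_2^2\right\}.
\end{align}
If $\bm{A}$ and $\bm{B}$ have orthonormal columns, \eqref{eq:spectral} equals $\max\{2,\|\diag(\bm{y})\bm{B}\|_2^2\}$, whereas the right-hand side of~\eqref{ineq:original} exceeds $d_2+\|\diag(\bm{y})\bm{B}\|_{\mathrm{F}}^2$.

\section{Comparison with Existing Arguments}\label{sec:comparison}
The proof in~\cite{tti22} derives $\nabla^2H$ and the three distinct blocks of $\nabla^2F_1$, each of which is the real part of a sum of two complex matrix products.
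It bounds the blocks separately, completes a square to absorb the off-diagonal block, and collects the terms with further Cauchy--Schwarz inequalities.
None of these steps occurs in our proof, where the data enter only through the bounds on $P$ and $Q$.

The closest alternative is to adapt the argument of Bolte, Sabach, Teboulle, and Vaisbourd~\cite[Lemma~5.1]{bolte18} for quadratic inverse problems.
One writes $P=\sum_j\langle\bm{z},\bm{M}_j\bm{z}\rangle^2$ with real symmetric matrices $\bm{M}_j$, bounds their spectral norms, and differentiates twice to obtain $\frac{1}{4}\|\nabla^2P(\bm{z})\|_2\leq3\sum_j\|\bm{M}_j\|_2^2\|\bm{z}\|_2^2$.
One then adds the quadratic part and compares the result with the smallest eigenvalue of $\nabla^2H(\bm{z})$.
This already shortens the original proof, but it still needs the matrices $\bm{M}_j$ and both Hessians.
Identity~\eqref{eq:four-values} removes all three, and it replaces the constant $3\sum_j\|\bm{M}_j\|_2^2$ by $2p\leq2\sum_j\|\bm{M}_j\|_2^2$.
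It also requires no new differentiation when the objective changes, as Remark~\ref{rem:loss} illustrates.

\section{Conclusion}\label{sec:conclusion}
The convexity theorem of~\cite{tti22} follows from two bounds on the unit sphere and the identity~\eqref{eq:four-values}.
The proof covers every $L$ allowed by the original statement and determines the best constant up to a factor of two.

For general nonnegative quartic forms this factor cannot be reduced.
Indeed, $4z_1^2z_2^2$ has maximum $1$ on the unit circle, and the second derivative of $L\|\bm{z}\|_2^4-4z_1^2z_2^2$ at $(1,0)$ in the direction $(0,1)$ is $4L-8$.
We have not determined the exact value of $L^*$ for $F_1$, nor have we tested the larger step sizes numerically.

\end{document}
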